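# Asymptotic Sufficiency of Functional Summaries for Windowed Persistence Diagrams of Large Noisy Images

Claude

*Autonomous unpublished manuscript*

**Abstract.** Persistence diagrams are usually analyzed through functional summaries, and it is natural to ask how much statistical power this costs. We answer the question for a planar image with $N$ pixels, formed by a bounded finite-range function of i.i.d. variables plus independent noise with a positive continuous density. We consider local alternatives, and the features of degrees 0 and 1 whose births and deaths lie in a fixed bounded window. First, if the image has $M$ gray levels, with $M\to\infty$ and $M=o(N)$, then the likelihood ratio of the diagram is asymptotically a function of a single additive statistic $\sum_j\varphi(b_j,d_j)$. No test based on this diagram is asymptotically more powerful than the best additive one, and its Fisher information is given by a Gaussian formula. Second, the order $N$ is sharp. If $M/N\to\infty$, or if there is no rounding, ties between features can carry extra information, and an additive statistic of tied groups is asymptotically sufficient. Finally, any fixed number of landscape functions of the unrounded diagram retains none of its information. A fixed number of generalized landscapes with the triangle kernel and bandwidth $h\le1$ retains all of it if $Nh\to0$, and none of it if $Nh\to\infty$.

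## 1 Introduction

Topological data analysis describes a dataset by the components, loops and voids that appear and disappear across scales. These are recorded in a persistence diagram. Because diagrams cannot be added or averaged directly, they are commonly converted into functions. Examples are landscapes (Bubenik, 2015), silhouettes (Chazal et al., 2014), accumulated persistence functions (Biscio and Møller, 2019), and persistence intensities and images (Chen et al., 2015; Adams et al., 2017). Berry et al. (2018) placed these functional summaries in a common framework, introduced generalized landscapes, and compared several summaries by simulation.

Such comparisons show which of a few summaries does best. They do not show how far the winner is from the best possible use of the diagram, which might involve a matching distance, a neural network, or the positions of the points relative to each other. That benchmark is set by the likelihood of the diagram, which is intractable. In this article we determine its asymptotic form for a class of random images. Two examples motivate the setting.

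**Example: Fibrin Networks.** Berry et al. (2018) compare one image of human fibrin with one image of monkey fibrin, and check their tests on simulated images of random sticks (STIX). Each image yields a diagram with many features. In the simulations, generalized landscapes tended to outperform ordinary ones, and the smallest bandwidth tended to do best. This raises the questions of how small the bandwidth should be, and of whether some other treatment of the diagram could do better still.

**Example: Fisher Forecasts.** In cosmology, a vectorized diagram is scored by the Gaussian formula $\mu^{\mathsf T}\Sigma^{-1}\mu$, where $\mu$ is the derivative of its mean and $\Sigma$ is its covariance (Biagetti et al., 2022; Yip et al., 2024). Biagetti et al. (2026) train vectorizations to maximize this score. In general, the score is only a lower bound for the Fisher information of the diagram.

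**Related Work.** Limit theorems for large diagrams and their Betti numbers were proved by Hiraoka et al. (2018), Hiraoka and Tsunoda (2018), and Krebs and Polonik (2019), and were used for testing by Biscio et al. (2020). They describe particular statistics and do not bound the power of others. Monod et al. (2019) obtain sufficient statistics from injective coordinates on barcodes. Injectivity, however, does not say whether linear operations can extract the information. Vishwanath et al. (2020) study distributions that topological summaries fail to distinguish.

Outside topology, Le Cam and Yang (1988) give conditions under which local asymptotic normality survives a loss of information. The closest analogues of our result concern pairs whose matching has been lost (Bai and Hsing, 2005; Harchaoui et al., 2024). Our proof is guided by the Boltzmann–Gibbs principle of Brox and Rost (1984), according to which only fluctuations of conserved quantities survive averaging. To our knowledge, the limiting likelihood ratio of the persistence diagram of a random image has not been identified before.

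**Main Contributions.** All results concern the planar signal-plus-noise model and the local alternatives of Section 2.2, with the diagram restricted to a bounded window. Theorem 1 shows that one additive statistic is asymptotically sufficient when the number of gray levels grows more slowly than the number of pixels. This gives the power envelope of all two-sample tests based on the rounded diagrams (Corollary 1), and identifies the additive summaries that approach it (Corollary 2). Theorem 2 treats finer precision and shows that the threshold is sharp. Theorem 3 locates the critical bandwidth of generalized landscapes with the triangle kernel at order $1/N$.

## 2 Functional Summaries of Large Persistence Diagrams

### 2.1 Persistence Diagrams

Let $\Lambda=\{1,\dots,n\}^2$ and $N=n^2$, and let $(X_p)_{p\in\Lambda}$ be an image with distinct values. Its upper level set at $\lambda$ is the union of the closed unit squares centered at the pixels $p$ with $X_p\ge\lambda$. Lowering $\lambda$ produces features of degrees 0 and 1, each with a birth $b$ and a death $d<b$.

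Fix a bounded interval $(a,c)$, the *window*. Let $\mathsf D_N$ be the set of features with $a<d<b<c$. It lies in the space $\mathbb W$ made of two copies of this triangle, one for each degree, with Lebesgue measure.

To model gray levels, divide $(a,c)$ into $M$ equal intervals. The *rounded diagram* $\mathsf D_N^{[M]}$ is the multiset obtained by moving each birth and death to the midpoint of its interval and dropping the points that land on the diagonal.

Features can share a coordinate. When the square of $p$ enters the level set, it is attached along part of its boundary.

- If that part is empty, one component is born. If it is the whole boundary, one loop dies. In these cases we call $p$ *extremal*.
- Otherwise the part has $k\le4$ contractible pieces, and $k-1$ events occur, each the death of a component or the birth of a loop. If $k\ge2$, we call $p$ a *saddle*.

Thus each point of $\mathsf D_N$ has an extremal pixel of its own, and a saddle pixel that it shares with at most two other points. The points of $\mathsf D_N$ with a common saddle form a *group*. A group of type $(r,s)$ with saddle value $\lambda$ consists of $r$ points $(b_i,\lambda)$ of degree 0 and $s$ points $(\lambda,d_j)$ of degree 1. The space of groups is
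$$\mathbb U=\bigsqcup_{1\le r+s\le3}\{a<d_1<\dots<d_s<\lambda<b_1<\dots<b_r<c\},$$
with Lebesgue measure on each part. We identify $\mathbb W$ with the one-point groups. The diagram $\mathsf D_N$ and its set of groups $\Xi_N$ determine each other.

### 2.2 Modeling a Large Image

Let $\omega_z=(\zeta_z,\varepsilon_z)$, $z\in\mathbb Z^2$, be i.i.d. under $P$. Here $\zeta_z$ takes values in a standard Borel space, and $\varepsilon_z$ is independent of $\zeta_z$ with a continuous, strictly positive density on $\mathbb R$. Write $|z|$ for the maximum norm. The image is
$$X_p=m\big((\zeta_{p+z})_{|z|\le R}\big)+\varepsilon_p,\tag{1}$$
where $R<\infty$ and $m$ is bounded and measurable.

For example, the signal may be a picture of Poisson sticks of bounded length and thickness, smoothed by a fixed local filter. The noise may be Gaussian with any positive variance.

A *local function* is a square-integrable function of finitely many $\omega_z$. Let $\tau_z$ be the shift $(\tau_z\omega)_y=\omega_{y+z}$, and put
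$$S_Nf=N^{-1/2}\sum_{z\in\Lambda}(f\circ\tau_z-\mathbb Ef).$$
A *local alternative* is a family of laws $P_{N,\theta}$ for $\omega$, $\theta\in\mathbb R$, whose likelihood ratios with respect to $P$ satisfy
$$\log L_{N,\theta}=\theta S_Nf-\tfrac12\theta^2\sigma^2+o_P(1),\qquad\sigma^2=\lim_N{\sf Var}(S_Nf),\tag{2}$$
for some local function $f$. There are two standard sources.

1. The law of $\omega_z$ belongs to a family that is differentiable in quadratic mean with score $f$, and its parameter moves by $\theta/\sqrt N$ at the sites that influence the image (van der Vaart, 1998, Chapter 7). A smooth change in the distribution of stick thickness is of this kind.
2. The function $f$ is bounded and $L_{N,\theta}=e^{\theta S_Nf}/\mathbb Ee^{\theta S_Nf}$. Here (2) holds because $S_Nf$ is asymptotically normal with uniformly bounded exponential moments.

**Definition 1.** A sequence of statistics $O_N$ has *information* $J$ and *central sequence* $Y_N$ if $Y_N\overset{D}{\to}\mathsf N(0,J)$ under $P$ and, for every $\theta$, the log-likelihood ratio of the laws of $O_N$ under $P_{N,\theta}$ and $P$ equals
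$$\theta Y_N-\tfrac12\theta^2J+o_P(1).$$

In this case $Y_N$ is asymptotically sufficient for $O_N$. If $J=0$, the two laws of $O_N$ merge in total variation, so no test based on $O_N$ has asymptotic power above its level.

### 2.3 Review: Functional Summaries

Write $x_j=(b_j+d_j)/2$ and $y_j=(b_j-d_j)/2$. Each summary below is computed separately in the two degrees.

**Additive summaries.** These have the form $\mathbb F(\mathsf D;t)=\sum_jk_t(b_j,d_j)$. For the unnormalized persistence intensity, $k_t$ is a weight times a smoothing kernel centered at $t\in\mathbb R^2$. For the accumulated persistence function, $k_t=2y\,I(x\le t)$. For the Betti curve, $k_t=I(d<t\le b)$. The numerator and the denominator of a silhouette are also additive.

**Landscapes.** The $k$-th landscape at $t$ is the $k$-th largest of the numbers $(y_j-|t-x_j|)_+$. The $k$-th generalized landscape of Berry et al. (2018), with the triangle kernel and bandwidth $h$, is the $k$-th largest of
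$$y_j\,(1-|t-x_j|/h)_+.$$
In either case, we call the function attached to a point its *bump*.

## 3 Methodology

Throughout, we assume (1) and (2). All proofs are collected in Appendix A.

### 3.1 Population Quantities

For $\varphi\in L^2(\mathbb W)$ and $\psi\in L^2(\mathbb U)$, define
$$Z_N(\varphi)=N^{-1/2}\Big(\sum_{x\in\mathsf D_N}\varphi(x)-\mathbb E\sum_{x\in\mathsf D_N}\varphi(x)\Big),$$
$$Z_N^+(\psi)=N^{-1/2}\Big(\sum_{u\in\Xi_N}\psi(u)-\mathbb E\sum_{u\in\Xi_N}\psi(u)\Big).$$
Expectations are taken under $P$.

**Proposition 1 (Additive Statistics).** *There is a bounded positive operator $\Sigma$ on $L^2(\mathbb W)$ with bounded inverse, depending only on the model and the window, with the following property. For each local alternative there is $\mu\in L^2(\mathbb W)$ such that, under $P_{N,\theta}$,*
$$Z_N(\varphi)\overset{D}{\to}\mathsf N\big(\theta\langle\mu,\varphi\rangle,\langle\varphi,\Sigma\varphi\rangle\big)\qquad\text{for all }\varphi\in L^2(\mathbb W).$$
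*Moreover, $\mathbb EZ_N(\varphi)^2\le C\|\varphi\|^2$ for all $N$. The same statements hold for $Z_N^+$, with an operator $\Sigma^+$ on $L^2(\mathbb U)$ and a function $\mu^+\in L^2(\mathbb U)$.*

The function $\mu$ is the shift that the alternative produces in the mean density of diagram points. Put
$$J=\langle\mu,\Sigma^{-1}\mu\rangle=\sup_{\varphi\ne0}\frac{\langle\mu,\varphi\rangle^2}{\langle\varphi,\Sigma\varphi\rangle},\qquad J^+=\langle\mu^+,(\Sigma^+)^{-1}\mu^+\rangle.\tag{3}$$
Let $\varphi^*=\Sigma^{-1}\mu$. Let $\varphi_M^*$ be its average over each off-diagonal cell of the rounding grid, and zero on the diagonal cells. Then $Z_N(\varphi_M^*)$ can be computed from the rounded diagram.

### 3.2 Asymptotic Sufficiency

**Theorem 1 (Rounded Diagrams).** *If $M\to\infty$ and $M/N\to0$, then $\mathsf D_N^{[M]}$ has information $J$ and central sequence $Z_N(\varphi_M^*)$. Moreover,*
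$$\mathbb E\big[S_Nf\mid\mathsf D_N^{[M]}\big]-Z_N(\varphi_M^*)\to0\quad\text{in }L^2.\tag{4}$$

The score of a statistic is the conditional expectation of the full score (van der Vaart, 1998, Section 25.5). For alternatives of the first kind, (4) therefore says that the Fisher information of the rounded diagram is $NJ+o(N)$. The Gaussian formula, optimized over additive statistics, thus gives the true information to first order. In particular, a local alternative can be detected from the rounded diagram with nontrivial power if and only if $\mu\ne0$.

The theorem includes the range $\sqrt N\ll M\ll N$. There the grid has many more cells than the diagram has points, and the cell counts are far from Gaussian. At still finer precision the answer changes.

**Theorem 2 (Exact Diagrams).** *The diagram $\mathsf D_N$ has information $J^+\ge J$ and central sequence $Z_N^+((\Sigma^+)^{-1}\mu^+)$. The same holds for $\mathsf D_N^{[M]}$ if $M/N\to\infty$. For every model (1) and every window, there is a local alternative with $J=0<J^+$.*

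Even at infinite precision, then, the only relation between features that carries information is the sharing of a saddle.

Both theorems rest on one idea. We alter a few separate patches of the image at once, in such a way that the changes to the diagram cancel. Each such exchange yields a fluctuation of the image that is asymptotically independent of the diagram. We then show that a fluctuation orthogonal to all of these must be a sum over groups. When $M=o(N)$, a group can also be exchanged for its separate points, which leaves only sums over points.

### 3.3 Two-Sample Test

Suppose we observe two independent images with parameters $\theta_1$ and $\theta_2$, and test $\theta_1=\theta_2$ against $\theta_2>\theta_1$. Let $\Phi$ be the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Corollary 1 (Power Envelope).** *Let $M\to\infty$ and $M/N\to0$. Consider any sequence of tests based on the two rounded diagrams that has asymptotic level $\alpha$ at every $(\theta,\theta)$. Its upper limiting power at $(\theta_1,\theta_2)$ is at most*
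$$\Phi\big((\theta_2-\theta_1)\sqrt{J/2}-z_\alpha\big).$$
*If $J>0$, the bound is attained by rejecting when the sum of $\varphi_M^*$ over the second diagram exceeds its sum over the first by more than $z_\alpha\sqrt{2NJ}$.*

The bound covers tests based on bottleneck or Wasserstein distances, on kernels, and on learned representations of the rounded diagrams.

### 3.4 Comparing Additive Summaries

For an additive summary with $k_t\in L^2(\mathbb W)$, let $J_{\mathbb F}$ be the supremum in (3) restricted to the linear span of the $k_t$. It measures the best performance of linear combinations of values of the summary.

**Corollary 2.** *If the span of the $k_t$ is dense in $L^2(\mathbb W)$, then $J_{\mathbb F}=J$ for every local alternative. Otherwise, the infimum of $J_{\mathbb F}/J$ over local alternatives with $J>0$ is zero.*

*The first case holds for the unnormalized persistence intensity with a bounded positive weight and a Gaussian kernel of any fixed bandwidth, with $t$ ranging over a nonempty open set. The second holds for the Betti curve, for the accumulated persistence function, and for the numerator and denominator of a silhouette with a bounded, continuous, positive weight.*

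In these examples the $k_t$ are bounded and almost everywhere continuous. By the variance bound in Proposition 1, computing the summary after rounding does not change the limits when $M\to\infty$.

## 4 Generalized Landscape Functions

Landscapes are not additive, and in practice only the first few layers are kept. The next result allows arbitrary tests based on those layers.

**Theorem 3 (Critical Bandwidth).** *Compute the following summaries from $\mathsf D_N$, in both degrees. Let $K=K_N\ge1$ and $h=h_N\in(0,1]$, and use the triangle kernel.*

1. *If $K/N\to0$, the first $K$ landscapes have information $0$.*
2. *If $K/(Nh)\to0$, the first $K$ generalized landscapes have information $0$.*
3. *If $Nh\to0$, the first $K$ generalized landscapes have the same information $J^+$ and the same central sequence as $\mathsf D_N$. This holds even for $K=1$.*

Berry et al. (2018) suggested that generalized landscapes concentrate the information of a diagram in fewer layers. Theorem 3 makes this precise in our model. One generalized layer can retain everything, while $o(N)$ ordinary layers retain nothing. For fixed $K$, the transition occurs at bandwidths of order $1/N$.

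**Remark.** Parts 1 and 2 concern local alternatives and the landscapes of one large diagram. They do not apply to landscapes averaged over many small images.

## 5 Discussion

For windowed diagrams of the images in (1), and against local alternatives, additive functional summaries cost no asymptotic power when $1\ll M\ll N$. The choice of summary still matters. Linear functionals of the Gaussian persistence intensity come arbitrarily close to the power envelope, whereas those of several common curves can miss almost all of the information.

Several questions remain open. Our proof uses the bounded window to localize features, and it does not cover the unrestricted diagram. It also uses independent pixel noise and a finite range of dependence, so it does not cover point clouds or the original STIX model, whose sticks can span the image. We have not treated the critical scales $M\asymp N$ and $h\asymp1/N$. Finally, the optimal weight $\varphi^*$ depends on the model and on the direction of the alternative, and we have not studied its estimation.

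## Appendix A: Proofs

The letters $C$ and $\gamma$ denote positive constants that do not depend on $N$ and may change from line to line. A pixel is *bright* if its value is at least $c$, and *dark* if its value is at most $a$. By (1), there is $\kappa>0$ such that, given $\zeta$, the pixels are independent with densities between $\kappa$ and $1/\kappa$ on $[a-1,c+1]$.

In the finite image, pixels outside $\Lambda$ are given the value $-\infty$. We also use the infinite image, defined by (1) on all of $\mathbb Z^2$.

### A.1 Localizing the Groups

Let $p$ be a pixel with $\lambda=X_p\in(a,c)$. Its *upper components* are the components of $\{X>\lambda\}$ adjacent to $p$, where pixels are adjacent if they share an edge or a corner. Its *lower components* are the components of $\{X<\lambda\}$ adjacent to $p$, where now pixels must share an edge.

List the maxima of the upper components, discard one largest, and retain the others that are below $c$. List the minima of the lower components, discard one smallest, and retain the others that are above $a$. Let $\xi_p$ consist of $\lambda$ and the retained values. Set $\xi_p=\varnothing$ if nothing is retained or if $X_p\notin(a,c)$.

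This rule makes sense for every finite image. When the values are distinct, $\xi_p$ is the group with saddle $p$. In degree 0 this is the elder rule. In degree 1 it is the elder rule for the complement, by Alexander duality (see Bleile et al., 2022).

To compute $\xi_p$, it suffices to know the following for each neighbor of $p$: whether its upper component contains a bright pixel and, if not, the component and its values; and the same for its lower component, with dark pixels.

An *upper search* from a pixel at level $\lambda\in[a,c)$ explores its component in $\{X>\lambda\}$ breadth first, in a fixed translation-invariant order. It queries each pixel at most once, and stops when it finds a bright pixel or exhausts the component. A *lower search*, at a level in $(a,c]$, is defined likewise and stops at a dark pixel. These pixels play the role of the ghost field in percolation (Aizenman and Barsky, 1987).

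Condition on $\zeta$ and on the values of $k$ fixed pixels, and suppose that these determine the level. Each query of any other pixel of the image stops the search with conditional probability at least $\kappa$. Apart from the starting pixel, there are at most eight queries outside the image for each query inside it. Hence
$$P(\text{at least }\ell\text{ queries}\mid\zeta,\text{ the }k\text{ values})\le C_ke^{-\gamma\ell}.\tag{5}$$

Let $T_p$ be the largest number of queries among the searches from the neighbors of $p$ at level $X_p$, with $T_p=0$ if $X_p\notin(a,c)$. The event $\{T_p=\ell\}$, and $\xi_p$ on that event, are determined by the pixels within distance $\ell$ of $p$.

### A.2 The Space of Fluctuations

We use the martingale approximation of Gordin (1969). Order $\mathbb Z^2$ lexicographically, and let
$$\Pi_z=\mathbb E[\,\cdot\mid\omega_y,\ y\preceq z]-\mathbb E[\,\cdot\mid\omega_y,\ y\prec z].$$
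Let $\mathcal H$ be the range of $\Pi_0$ in real $L^2(P)$. Bounded local elements are dense in $\mathcal H$. Distinct translates of elements of $\mathcal H$ are orthogonal, so $S_N:\mathcal H\to L^2(P)$ is an isometry. The central limit theorem for finite-range dependent fields and an approximation give $S_Ng\overset{D}{\to}\mathsf N(0,\|g\|^2)$ for all $g\in\mathcal H$.

If $f$ depends only on the sites of a finite square $B$, then $f-\mathbb Ef=\sum_{z\in B}\Pi_zf$. Define
$$f^\sharp=\sum_{z\in B}(\Pi_zf)\circ\tau_{-z}\in\mathcal H.$$
This does not depend on the choice of $B$, and $f^\sharp=f$ for local $f\in\mathcal H$. The sums $S_Nf$ and $S_Nf^\sharp$ differ only by boundary terms, so $S_Nf-S_Nf^\sharp\to0$ in $L^2$. Consequently,
$$\langle f_1^\sharp,f_2^\sharp\rangle=\sum_z{\sf Cov}(f_1,f_2\circ\tau_z).$$

Let $(\Omega_B,P_B)$ be the probability space of $\omega_B=(\omega_z)_{z\in B}$. For $g\in\mathcal H$, put $G_B=\sum_{z\in B}\mathbb E[g\circ\tau_z\mid\omega_B]$. Then
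$$\langle f^\sharp,g\rangle=\mathbb E[fG_B]\quad\text{for }f\in L^2(P_B),\qquad\|G_B\|\le|B|^{1/2}\|g\|.\tag{6}$$

**Lemma 1.** *There is a bounded operator $V:L^2(\mathbb U)\to\mathcal H$ such that $Z_N^+(\psi)-S_NV\psi\to0$ in $L^2$. Also, $\|Z_N^+(\psi)\|\le C\|\psi\|$.*

*Proof.* Set $\psi(\varnothing)=0$ and $A_{p,\ell}=\psi(\xi_p)I(T_p=\ell)$. On $\{T_p=\ell\}$ there are at most $C(1+\ell)^6$ choices for the type and the extremal pixels of $\xi_p$. For each choice, condition on $\zeta$, on $X_p$ and on the values of those pixels. Their joint density is bounded in the window, so (5) gives
$$\mathbb EA_{p,\ell}^2\le C(1+\ell)^6e^{-\gamma\ell}\|\psi\|^2.$$
The variable $A_{p,\ell}$ depends only on the sites within distance $\ell+R$ of $p$. Therefore
$$\Big\|N^{-1/2}\sum_{p\in\Lambda}(A_{p,\ell}-\mathbb EA_{p,\ell})\Big\|\le C(1+\ell)^4e^{-\gamma\ell/2}\|\psi\|.$$
These bounds hold for both the finite and the infinite image, and they are summable in $\ell$. Define $V\psi=\sum_\ell A_{0,\ell}^\sharp$, using the infinite image. For fixed $\ell$, the two versions of $A_{p,\ell}$ differ at only $O(n)$ pixels near the boundary. Dominated convergence in $\ell$ completes the proof. ∎

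### A.3 Inserting One Group

Let $Q=\{|z|\le3\}$ and $B_0=\{|z|\le3+R\}$. Name the pixels
$$e_1=(1,0),\quad e_2=(0,1),\quad e_3=(-1,0),$$
$$q_0=(1,-1),\quad q_1=(1,1),\quad q_2=(-1,1),\quad q_3=(-1,-1).$$
The *pattern* of a group $u$ of type $(r,s)$ is the following image on $Q$.

- The origin has value $\lambda$.
- The pixel $e_j$ has value $d_j$ for $1\le j\le s$.
- The pixel $q_{s+i}$ has value $b_i$ for $1\le i\le r$.
- The pixels $q_0,\dots,q_s$ and $2e_1,\dots,2e_s$ are bright.
- All other pixels are dark.

The *empty pattern* is entirely dark.

In the pattern of $u$, each $q_{s+i}$ is a one-pixel upper component of the origin, and the remaining upper component is bright. Each $e_j$ with $j\le s$ is a one-pixel lower component, and the remaining edge neighbors, including $(0,-1)$, are dark. Hence $\xi_0=u$. The other pixels with values in the window are extremal. The outer ring of $Q$ is dark, so no search from outside passes through it. Thus replacing the empty pattern by the pattern of $u$ adds the group $u$ and changes no other $\xi_p$, whatever the image is outside $Q$.

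Let $B\supset B_0$. Draw $w$ from $P_B$ and overwrite the noise variables on $Q$ so as to produce the pattern of $u$. Take the dark and bright values independent and uniform on $(a-1,a)$ and $(c,c+1)$, respectively. Call the result $w^u$. Construct $w^\varnothing$ from the same $w$, using the empty pattern.

The measures $\int{\rm Law}(w^u)\,du$ and ${\rm Law}(w^\varnothing)$ have densities $\rho_1$ and $\rho_0$ with respect to $P_B$. These are bounded by $\kappa^{-49}$ and depend only on $\omega_{B_0}$. The group $u=u(w)$ can be read off from its pattern. Define
$$f_\psi(w)=\psi(u(w))\rho_1(w)-\rho_0(w)\int\psi.$$
Then $\mathbb Ef_\psi=0$ and $\|f_\psi\|\le C\|\psi\|$, and $f_\psi$ is bounded if $\psi$ is. For square-integrable $F$,
$$\mathbb E[Ff_\psi]=\int\psi(u)\,\mathbb E[F(w^u)-F(w^\varnothing)]\,du,\tag{7}$$
where any sites outside $B$ are drawn from $P$.

Take $F=\psi'(\xi_p)$ in (7). The right side is $\langle\psi',\psi\rangle$ for $p=0$, and zero otherwise. Summing over $p$, which the bounds in Lemma 1 justify, gives
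$$\langle V\psi',f_\psi^\sharp\rangle=\langle\psi',\psi\rangle.\tag{8}$$
Define a bounded operator $\Gamma:\mathcal H\to L^2(\mathbb U)$ by $\langle\Gamma g,\psi\rangle=\langle g,f_\psi^\sharp\rangle$. By (6)–(8),
$$\Gamma V={\rm id},\qquad\Gamma g(u)=\mathbb E[G_B(w^u)-G_B(w^\varnothing)]\quad\text{for a.e. }u.\tag{9}$$
In particular, $V$ is bounded below and has closed range.

**Proof of Proposition 1.** Define $\iota:L^2(\mathbb W)\to L^2(\mathbb U)$ by $\iota\varphi(u)=\sum_{x\in u}\varphi(x)$. This operator is bounded, $\|\iota\varphi\|\ge\|\varphi\|$, and $Z_N(\varphi)=Z_N^+(\iota\varphi)$. Set
$$\Sigma^+=V^*V,\qquad\mu^+=V^*f^\sharp,\qquad\Sigma=\iota^*\Sigma^+\iota,\qquad\mu=\iota^*\mu^+.$$
Since $V$ and $V\iota$ are bounded below, $\Sigma^+$ and $\Sigma$ have bounded inverses. The remaining claims follow from Lemma 1, the central limit theorem on $\mathcal H$, and Le Cam's third lemma. ∎

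The projections of $f^\sharp$ onto the ranges of $V\iota$ and $V$ are $V\iota\varphi^*$ and $V(\Sigma^+)^{-1}\mu^+$. Their squared norms are $J$ and $J^+$.

### A.4 Observable and Hidden Fluctuations

Fix a sequence of statistics $O_N$. Call $g\in\mathcal H$ *observable* if $S_Ng-Y_N\to0$ in $L^2$ for some functions $Y_N$ of $O_N$. Call $v\in\mathcal H$ *hidden* if, for every $g\in\mathcal H$,
$$\sup_\chi\Big|\mathbb E\big[\chi e^{iS_Ng}(S_Nv-i\langle g,v\rangle)\big]\Big|\to0.\tag{10}$$
The supremum is over complex functions $\chi$ of $O_N$ with $|\chi|\le1$. This is a conditional form of the identity used by Stein (1972) and Tikhomirov (1980).

Because $S_N$ is an isometry, the observable and hidden elements form closed subspaces $\mathcal O$ and $\mathcal N$. For the same reason, it suffices to check (10) for bounded local $g$. Replacing $O_N$ by a function of $O_N$ can only enlarge $\mathcal N$.

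**Lemma 2.** *We have $\mathcal O\perp\mathcal N$. Suppose that $\mathcal N^\perp\subset\mathcal O$, and let $g$ be the projection of $f^\sharp$ onto $\mathcal O$. Then $O_N$ has information $\|g\|^2$ and central sequence $S_Ng$. Moreover, $\mathbb E[S_Nf\mid O_N]-S_Ng\to0$ in $L^2$.*

*Proof.* Let $v\in\mathcal N$, choose any admissible $\chi_N$, and put $h_N(t)=\mathbb E[\chi_Ne^{itS_Nv}]$. By (10), $h_N'(t)+t\|v\|^2h_N(t)\to0$ pointwise, and boundedly on compact sets. Integration gives $h_N(t)-e^{-t^2\|v\|^2/2}h_N(0)\to0$. Since $\chi_N$ was arbitrary,
$$\mathbb E[e^{itS_Nv}\mid O_N]\to e^{-t^2\|v\|^2/2}\quad\text{in }L^1.$$
Thus the conditional law of $S_Nv$ converges weakly, in probability, to $\mathsf N(0,\|v\|^2)$. The variables $(S_Nv)^2$ are uniformly integrable, because they converge in law and their means equal the mean of the limit. Hence $\mathbb E[S_Nv\mid O_N]\to0$ in $L^2$. This proves $\mathcal O\perp\mathcal N$. Under the hypothesis, $f^\sharp=g+v$ with $v\in\mathcal N$, and the last assertion follows.

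By (2), $L_{N,\theta}$ converges in law to a variable of mean one. It is therefore uniformly integrable, and the singular part of $P_{N,\theta}$ has vanishing mass. So the likelihood ratio of $O_N$ is $\mathbb E[L_{N,\theta}\mid O_N]+o_P(1)$.

Choose functions $Y_N$ of $O_N$ approximating $S_Ng$, and put $A_N=\exp(\theta Y_N-\theta^2\|g\|^2/2)$. Then
$$L_{N,\theta}=A_N\exp(\theta S_Nv-\theta^2\|v\|^2/2)+o_P(1).$$
Let $\Psi_T(y)=\mathbb E\min(ye^{\theta Z-\theta^2\|v\|^2/2},T)$, with $Z\sim\mathsf N(0,\|v\|^2)$. The convergence of conditional laws and the tightness of $A_N$ give
$$\mathbb E[\min(L_{N,\theta},T)\mid O_N]=\Psi_T(A_N)+o_P(1).$$
As $T\to\infty$, $\Psi_T(y)\to y$ locally uniformly. Uniform integrability now gives $\mathbb E[L_{N,\theta}\mid O_N]=A_N+o_P(1)$. Since $1/A_N$ is tight, we may take logarithms. ∎

An *exchange* of order $k$ for $O_N$ is a finite measure $\pi$ on pairs $(\mathbf w,\mathbf w')\in\Omega_B^k\times\Omega_B^k$ with two properties.

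- Its marginals have densities $\alpha$ and $\beta$ with respect to $P_B^k$.
- Writing $\mathbf w$ or $\mathbf w'$ into any $k$ disjoint translates of $B$ inside $\Lambda$ gives the same value of $O_N$, for almost every pair and almost every configuration of the other sites.

Put $v_\pi=\sum_{j=1}^k(\beta_j-\alpha_j)$, where $\alpha_j$ and $\beta_j$ are the one-coordinate marginal densities.

**Lemma 3 (Exchanges Are Hidden).** *Let $\pi_N$ be exchanges for $O_N$, with $k$ and $B$ fixed. Assume that the densities $\alpha$ are uniformly bounded. Assume also that, for $2\le j\le k$, every $j$-coordinate marginal density of $\beta$ has squared $L^2$ norm $o(N^{j-1})$. If $v_{\pi_N}\to v$ in $L^2(P_B)$, then $v^\sharp\in\mathcal N$.*

*Proof.* Tile $\mathbb Z^2$ by a grid of translates of $B$, and keep the $\nu\sim N/|B|$ tiles inside $\Lambda$. Their contents $\omega^{(1)},\dots,\omega^{(\nu)}$ are i.i.d. Let $U_N$ be the average of $(\beta-\alpha)(\omega^{(\mathbf j)})$ over ordered tuples $\mathbf j$ of $k$ distinct tiles.

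Take a bounded local $g\in\mathcal H$, and put $F=\chi e^{iS_Ng}$. Replacing $\mathbf w$ by $\mathbf w'$ in the tiles $\mathbf j$ changes $S_Ng$ by $\Delta/\sqrt N$, where $|\Delta|\le C$. It leaves $\chi$ unchanged. It therefore multiplies $F$ by $1+i\Delta/\sqrt N+O(1/N)$. Define
$$D_{\mathbf j}(\omega)=\alpha(\omega^{(\mathbf j)})\int\Delta\;\pi_N(d\mathbf w'\mid\mathbf w=\omega^{(\mathbf j)}),$$
and let $\bar D$ be its average over $\mathbf j$. Integrating over $\pi_N$ and the other sites, and averaging over $\mathbf j$, gives
$$\sqrt N\,\mathbb E[FU_N]=i\,\mathbb E[F\bar D]+o(1),\tag{11}$$
uniformly in $\chi$. The rest of the proof does not use the invariance of $O_N$.

Each $D_{\mathbf j}$ is uniformly bounded and depends only on sites within a bounded distance of its tiles. Hence ${\sf Var}(\bar D)=O(1/N)$. By the definition of $\Delta$, we also have $\mathbb E\bar D=\sqrt N\,\mathbb E[U_NS_Ng]$. So (11) becomes
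$$\mathbb E[F\sqrt NU_N]=i\,\mathbb E[F]\,\mathbb E[\sqrt NU_N\,S_Ng]+o(1).\tag{12}$$

Apply the decomposition of Hoeffding (1948) to $U_N$. The constant term is zero. A term of order $j$ has variance at most $C\nu^{-j}$ times the squared norm of the corresponding marginal of $\beta-\alpha$. For $j\ge2$, this is $o(1/N)$. Therefore
$$\sqrt NU_N=|B|\,N^{-1/2}\sum_{j=1}^\nu v(\omega^{(j)})+o_{L^2}(1).$$
The average of the right side over the $|B|$ shifts of the grid is $S_Nv+o_{L^2}(1)=S_Nv^\sharp+o_{L^2}(1)$. Averaging (12) over these shifts proves (10) for $v^\sharp$. ∎

### A.5 Identifying the Conserved Fluctuations

**Lemma 4.** *For $O_N=\mathsf D_N$, we have $\mathcal N^\perp=\mathcal O={\rm range}(V)$.*

*Proof.* By Lemmas 1 and 2, ${\rm range}(V)\subset\mathcal O\subset\mathcal N^\perp$. Let $g\perp\mathcal N$. After subtracting $V\Gamma g$, we may assume by (9) that $\Gamma g=0$. We must show that $g=0$.

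**Step 1: conservation.** Let $\pi$ be a fixed measure that is an exchange for all large $N$. We claim that
$$\sum_jG_B(w_j)=\sum_jG_B(w_j')\qquad\pi\text{-a.e.}\tag{13}$$
Restrict $\pi$ to any measurable subset of $\{\alpha(\mathbf w)\le T,\ \beta(\mathbf w')\le T\}$. The restriction is an exchange with densities bounded by $T$. By Lemma 3 and (6), the difference of the two sides of (13) integrates to zero over this subset. Since the subset and $T$ are arbitrary, (13) follows.

**Step 2: compensation.** Let $B\supset B_0$, and let $(w,w')$ be a random pair in $\Omega_B^2$. Suppose that replacing $w$ by $w'$ removes groups $u_1,\dots,u_k$ and adds groups $u_1',\dots,u_l'$, whatever the configuration outside $B$. Suppose also that the laws of
$$(w,u_1',\dots,u_l')\qquad\text{and}\qquad(w',u_1,\dots,u_k)\tag{14}$$
are absolutely continuous with respect to the product of $P_B$ and Lebesgue measure. We claim that $G_B(w)=G_B(w')$ almost surely.

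Use $k+l$ auxiliary tiles, constructed conditionally independently as in Section A.3. In the first $k$, replace the empty pattern by the pattern of $u_i$. In the other $l$, replace the pattern of $u_j'$ by the empty pattern. Together with the replacement of $w$ by $w'$, these changes preserve the set of groups. By (14), the initial and final tuples have absolutely continuous laws, so this is an exchange. Apply (13), and integrate out the auxiliary randomness using (9). This gives
$$G_B(w)-G_B(w')=\sum_i\Gamma g(u_i)-\sum_j\Gamma g(u_j')=0.$$

**Step 3: screening.** Take an integer $\ell>R$ and $B=\{|z|\le10\ell+R\}$. A configuration $w\in\Omega_B$ determines the pixels with $|p|\le10\ell$. Call $w$ *good* if two conditions hold:

- these pixel values are distinct from each other and from $a$ and $c$;
- every search started in $\{|p|\le9\ell\}$, at every level in $(a,c)$, ends within $\ell$ queries.

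Goodness depends only on the *ordering* of these values together with $a$ and $c$. It suffices to check searches at the pixel values in the window, upper searches at $a$, and lower searches at $c$. By (5),
$$P_B(\text{not good})\le C\ell^4e^{-\gamma\ell}.\tag{15}$$

We need two properties of good configurations.

(a) For $|p|<9\ell$, the group $\xi_p$ is determined by the pixels within distance $\ell$ of $p$. Which pixels supply its coordinates depends only on the ordering.

(b) If two images are good on $B$ and agree outside $\{|z|\le3\ell\}$, then they have the same $\xi_p$ for all $|p|>4\ell$.

Property (a) is immediate, and it gives (b) for $|p|<9\ell$. For $|p|\ge9\ell$, consider the upper component of a neighbor of $p$. If it avoids the ring $\{|z|=8\ell\}$, it is the same in both images. Otherwise, follow a path in it to its first pixel on the ring. The search from that pixel sees only unchanged values. It either finds a bright pixel, which then belongs to the component in both images, or exhausts the component, which is then the same in both. Lower components are handled in the same way. This proves (b).

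**Step 4: resampling one site.** Draw $w$ from $P_B$, and obtain $w'$ by resampling $\omega_0$. We show that $G_B(w)=G_B(w')$ almost surely on the event that both are good. Step 2 does not apply directly, because $w$ and $w'$ share pixel values, so (14) may fail.

Call a group *central* if its saddle satisfies $|p|\le2\ell$. Let $I$ be the set of saddle and extremal pixels of the central groups of $w$. By (a), $I\subset\{|z|\le3\ell\}$. Let $\eta$ be the largest reciprocal of a positive integer that is less than one third of the smallest gap in the ordering of $w$. Form $\tilde w$ by adding independent uniform variables on $(-\eta,\eta)$ to the noise at the pixels of $I$. This preserves the ordering. Form $\tilde w'$ from $w'$ in the same way, with independent randomness.

The four configurations $w,\tilde w,\tilde w',w'$ have the same noncentral groups, whatever the configuration outside $B$. For $w$ and $w'$, this follows from (a) and (b), since their pixels differ only within distance $R<\ell$ of the origin. For $w$ and $\tilde w$, it follows from (a), (b), and the fact that each pixel belongs to at most one group. The same applies to $w'$ and $\tilde w'$. Hence each replacement in the chain
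$$w\to\tilde w\to\tilde w'\to w'$$
removes the central groups of one configuration and adds those of the next.

To check (14), condition on one of the countably many values of the two orderings and the two perturbation sizes. The set $I$ is then fixed, and the central groups of $w$ are a fixed rearrangement of the vector $X_I(w)$. Given $w$, the vector $X_I(\tilde w)$ has a density. So $(w,X_I(\tilde w))$ has an absolutely continuous law.

The measure $P_B$ is equivalent to a product measure in which $X_I$ has Lebesgue measure. Swapping the two copies of these coordinates therefore preserves null sets, and $(\tilde w,X_I(w))$ also has an absolutely continuous law. This proves (14) for the first replacement, and by symmetry for the third.

For the second replacement, $\tilde w$ has an absolutely continuous law, and the central groups of $\tilde w'$ have a joint density given $(w,w',\tilde w)$. The same holds with the roles reversed. Thus Step 2 applies to all three replacements, and $G_B(w)=G_B(w')$.

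**Step 5: conclusion.** Let $f_0\in\mathcal H$ be bounded and local, and take $\ell$ large. Integrating $f_0$ over $\omega_0$ alone gives zero, so $\mathbb E[f_0(w)G_B(w')]=0$. By (6), Step 4, (15) and the Cauchy–Schwarz inequality,
$$|\langle f_0,g\rangle|=\big|\mathbb E[f_0(w)(G_B(w)-G_B(w'))]\big|\le C\|f_0\|_\infty\|g\|\,\ell^3e^{-\gamma\ell/2}.$$
Let $\ell\to\infty$. Then $g$ is orthogonal to a dense subset of $\mathcal H$, so $g=0$. ∎

### A.6 Rounded and Exact Diagrams

**Proof of Theorem 1.** Take $O_N=\mathsf D_N^{[M]}$. For $\varphi\in L^2(\mathbb W)$, the cell averages $\varphi_M$, set to zero on diagonal cells, converge to $\varphi$ in $L^2$. By Lemma 1, $Z_N(\varphi_M)-S_NV\iota\varphi\to0$ in $L^2$. Hence ${\rm range}(V\iota)\subset\mathcal O$.

By Lemma 2, it remains to prove that $\mathcal N^\perp\subset{\rm range}(V\iota)$. Let $g\perp\mathcal N$. Since $O_N$ is a function of $\mathsf D_N$, Lemma 4 gives $g=V\psi_0$ for some $\psi_0$.

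Fix a type with $k=r+s\ge2$ points, and a continuous $\psi\ge0$ with compact support in that part of $\mathbb U$. Choose $u$ according to the measure $\psi(u)\,du$. Let $\lambda_1,\dots,\lambda_k$ be independent and uniform on the rounding interval that contains its saddle value. Let $u_j$ be the $j$-th point of $u$ with the saddle value replaced by $\lambda_j$. For large $M$, each $u_j$ is a one-point group. Using conditionally independent tiles, make the replacement
$$(w^u,w^\varnothing,\dots,w^\varnothing)\longrightarrow(w^\varnothing,w^{u_1},\dots,w^{u_k}).$$
This preserves the rounded diagram and defines an exchange $\pi_N$ with uniformly bounded $\alpha$.

Any $j$ of the points $u_1,\dots,u_k$ have joint density at most $CM^{j-1}$. Indeed, each $\lambda_i$ contributes a factor $CM$, and the original saddle value is integrated over an interval of length $C/M$. So each $j$-coordinate marginal of $\beta$ is at most $CM^{j-1}$ and has bounded integral. Its squared norm is therefore $O(M^{j-1})$, which is $o(N^{j-1})$ for $j\ge2$.

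We have $v_{\pi_N}=f_{\psi_M}-f_\psi$, where $\psi_M$ is the sum of the densities of the $u_j$. As $M\to\infty$, $\psi_M$ converges in $L^2$ to $\iota^*\psi$, regarded as a function on one-point groups. By Lemma 3, $(f_{\iota^*\psi}-f_\psi)^\sharp$ is hidden. Writing $\varphi_0=\psi_0|_{\mathbb W}$, we obtain from (8)
$$0=\langle\varphi_0,\iota^*\psi\rangle-\langle\psi_0,\psi\rangle=\langle\iota\varphi_0-\psi_0,\psi\rangle.$$
This holds for every such type and every such $\psi$. Hence $\psi_0=\iota\varphi_0$, as required. ∎

For finer precision, we need to know that rare reading errors are harmless.

**Lemma 5.** *Let $\mathcal R_N$ be a function of finite sets of groups, with $\mathcal R_N(\Xi_N)\in L^2$. Suppose there are variables $Y_p\ge0$ such that removing $\xi_p$ from any subset of $\Xi_N$ changes $\mathcal R_N$ by at most $CY_p$. If $\sup_p\mathbb EY_p^4\to0$, then ${\sf Var}\,\mathcal R_N(\Xi_N)=o(N)$.*

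*Proof.* Resample $\omega_z$, and mark the new quantities by primes. Removing the changed groups from both sets gives
$$|\mathcal R_N(\Xi_N)-\mathcal R_N(\Xi_N')|\le C\sum_pI(\xi_p\ne\xi_p')(Y_p+Y_p').$$
By (5), $P(\xi_p\ne\xi_p')\le Ce^{-\gamma|p-z|}$. By the Minkowski and Hölder inequalities, the right side has $L^2$ norm at most $C\sup_p\|Y_p\|_4=o(1)$. Now apply the Efron–Stein inequality (Steele, 1986) to the $O(N)$ sites that influence the image. ∎

**Proof of Theorem 2.** The claim for $\mathsf D_N$ follows from Lemmas 2 and 4. The inequality $J^+\ge J$ holds because ${\rm range}(V\iota)\subset{\rm range}(V)$.

Let $M/N\to\infty$. By the same lemmas, it suffices to show that $V\psi$ is observable from $\mathsf D_N^{[M]}$ for $\psi\in C_c(\mathbb U)$. Extend $\psi$ by zero to collections of points that are not groups. Collect the rounded points by their rounded saddle value, and let $\hat T$ be the sum of $\psi$ over these collections.

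Let $\psi^{[M]}(u)$ be the value of $\psi$ at the rounded version of $u$. Then $\psi^{[M]}\to\psi$ pointwise and boundedly, hence in $L^2$. Apply Lemma 5 to
$$\mathcal R_N=\hat T-\sum_u\psi^{[M]}(u).$$
Removing a group changes $\mathcal R_N$ by at most $3\|\psi\|_\infty$, and leaves it unchanged if no other saddle value lies in the same interval. So we may take $Y_p$ to be the number of other pixels whose values lie in the rounding interval of $X_p$, with $Y_p=0$ if $X_p\notin(a,c)$. Given $\zeta$ and $X_p$, this is dominated by a ${\rm Binomial}(N,C/M)$ variable, whose fourth moment tends to zero. Lemmas 1 and 5 give
$$N^{-1/2}(\hat T-\mathbb E\hat T)-S_NV\psi\to0\quad\text{in }L^2.$$

Finally, let $\psi_1$ be the indicator of the groups of type $(2,0)$, and put $\psi=\psi_1-\iota^*\psi_1$, with the second term placed on the one-point groups. Then $\psi$ is bounded and nonzero, and $\iota^*\psi=0$. Take the local alternative of the second kind with $f=f_\psi$. By (8), $\mu^+=\psi\ne0$ and $\mu=0$. ∎

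**Proof of Corollary 1.** Let $\bar\theta=(\theta_1+\theta_2)/2$. By Theorem 1 and Le Cam's third lemma, the log-likelihood ratio of $(\theta_1,\theta_2)$ to $(\bar\theta,\bar\theta)$ converges, under the latter, to $\mathsf N(-\tau^2/2,\tau^2)$, where $\tau^2=(\theta_2-\theta_1)^2J/2$. The Neyman–Pearson lemma gives the bound. By Proposition 1 and contiguity, the proposed difference of sums, divided by $\sqrt N$, converges to $\mathsf N((\theta_2-\theta_1)J,2J)$. The test therefore has the stated level and power. ∎

**Proof of Corollary 2.** The first claim follows from the continuity of the ratio in (3). If the span is not dense, choose $\mu_0\ne0$ orthogonal to it. By (8), every bounded $\mu$ arises from the local alternative of the second kind with $f=f_\mu$, where $\mu$ is extended by zero to $\mathbb U$. Let bounded $\mu$ tend to $\mu_0$ in $L^2$. Then $J_{\mathbb F}\le C\|\mu-\mu_0\|^2\to0$, while $J$ stays bounded away from zero.

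Suppose $\varphi$ is orthogonal to the kernels of the persistence intensity. In each degree, the Gaussian convolution of $\varphi$ times the weight vanishes on an open set. By analyticity it vanishes everywhere, and the Fourier transform gives $\varphi=0$.

For the other summaries, note that
$$(y-|t-x|)_+=(t-d)_++(t-b)_+-2(t-x)_+.$$
So all kernels of each summary have the form $\varrho(b,d)\,[k_1(b)+k_2(d)+k_3(b+d)]$, for one continuous positive function $\varrho$. They are orthogonal to $\varrho^{-1}\partial_b\partial_d(\partial_b-\partial_d)\phi$ for every $\phi\in C_c^\infty(\mathbb W)$. Their span is therefore not dense. ∎

### A.7 Landscapes

**Proof of Theorem 3, parts 1 and 2.** Let $O_N$ be the first $K$ layers. We show that $f_\psi^\sharp$ is hidden for every $\psi\ge0$ in $C_c(\mathbb U)$. By Lemma 4 and (8), this implies $\mathcal N^\perp=\{0\}$. Lemma 2 then gives information zero.

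Choose $\eta>0$ such that all points of groups in ${\rm supp}\,\psi$ have $d\ge a+\eta$ and $b\le c-\eta$. With $H(x)=\min(x-a,c-x)$, this says that $y\le H(x)-\eta$. Call a diagram point *high* if $y>H(x)-\eta/2$. Say that a point is *covered* if, wherever its bump is positive, at least $K$ high points of $\mathsf D_N$ of the same degree have bumps at least as large.

Let $A$ be the random set of $u\in{\rm supp}\,\psi$ that have an uncovered point. Inserting a group from ${\rm supp}\,\psi$ does not change the high points, so it does not change $A$. Inserting a group from ${\rm supp}\,\psi\setminus A$ does not change $O_N$.

*The set $A$ is small.* We show that its Lebesgue measure satisfies $\mathbb E|A|\to0$. Tile $\Lambda$ by $\nu\asymp N$ translates of $B_0$. For a region $E\subset\mathbb W$, each tile independently displays the pattern of a one-point group in $E$ with probability at least $\gamma|E|$.

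For ordinary landscapes, any $K$ points with $d<a+\eta/2$ and $b>c-\eta/2$ cover all the relevant points of their degree. Since $K=o(N)$, such points exist in both degrees with probability tending to one.

For generalized landscapes, put $\delta=\eta h/(4\max(1,c-a))$, and fix a point $(x,y)$ with $y\le H(x)-\eta$. A high point $(x',y')$ with $x<x'<x+\delta$ has $y'\ge y+\eta/4$. Its bump dominates that of $(x,y)$ for $t\ge x'$. For $x\le t<x'$, it is at least $y'(1-\delta/h)\ge y$. The symmetric statement holds on the left. So $(x,y)$ is covered once each of $(x-\delta,x)$ and $(x,x+\delta)$ contains the midpoints of $K$ high points of its degree. Each of these two counts dominates a binomial variable with mean at least $\gamma Nh$, and $K=o(Nh)$.

In both cases $P(u\in A)\to0$ for each $u$, and so $\mathbb E|A|\to0$.

*Insertion is almost an exchange.* Consider $\pi=\int\psi(u)\,{\rm Law}(w^\varnothing,w^u)\,du$, of order one. In the notation of Lemma 3, $v_\pi=f_\psi$ and $U_N=\nu^{-1}\sum_jf_\psi(\omega^{(j)})$. It suffices to prove (11) for this $\pi$.

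Let $R_j=f_{\psi1_A}(\omega^{(j)})$. Because $A$ is unchanged by the insertions, (7) holds in tile $j$ with the random weight $\psi1_A$ inside the expectation, and likewise with $\psi1_{A^c}$. Taking $F=R_l$ with $l\ne j$ gives $\mathbb E[R_jR_l]=0$, since $R_l$ is unchanged by an insertion in tile $j$. Taking $F=R_j$ and using the boundedness of $\rho_0$ gives $\mathbb ER_j^2\le C\,\mathbb E|A|$. Hence replacing $\psi$ by $\psi1_{A^c}$ changes the left side of (11) by $O((\mathbb E|A|)^{1/2})$.

With the weight $\psi1_{A^c}$, insertions leave $\chi$ unchanged, so the Taylor expansion that led to (11) is valid. Restoring the weight $\psi$ on the right side costs $O(\mathbb E|A|)$, because $\Delta$ is bounded. This proves (11), and therefore $f_\psi^\sharp\in\mathcal N$. ∎

**Proof of Theorem 3, part 3.** By Lemmas 2 and 4, it suffices to show that $V\psi$ is observable from the first layer for bounded $\psi$.

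Call a diagram point *visible* if the first layer of its degree equals its bump on $[x-h,x+h]$. The visible points can be read from that layer. Indeed, suppose the layer equals a triangle of positive height with base $[x-h,x+h]$. Any bump that is positive inside this interval vanishes at both of its ends, and so is centered at $x$. The triangle is therefore the bump of a diagram point.

Visibility depends only on the points whose midpoints are within $2h$ of $x$, and a point with no such neighbor is visible. Collect the visible points by saddle value, and let $\hat T$ be the sum of $\psi$ over the resulting groups. We apply Lemma 5 to $\mathcal R_N=\hat T-\sum_u\psi(u)$. We may take $Y_p$ to be the number of pairs, consisting of a point of $\xi_p$ and another point of $\mathsf D_N$, whose midpoints are within $2h$ of each other.

To bound its moments, label each point by its saddle pixel $p_i$ and its extremal pixel $z_i$. For $1\le k\le4$, count the tuples of distinct points $(p_i,z_i)_{i=0}^k$ with $p_0=p$ whose midpoints are all within $2h$ of the first. The $z_i$ are distinct from each other and from all the $p_j$.

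Fix the labels. Given $\zeta$, the saddle values and $X_{z_0}$, each of $X_{z_1},\dots,X_{z_k}$ must lie in an interval of length $8h$ within the window. This has probability at most $(Ch)^k$. Now condition on $\zeta$ and on all the labeled values. By (5), the probability that all the labels are points of the diagram is at most
$$C\min_ie^{-\gamma|p_i-z_i|}\le C\prod_{i=0}^ke^{-\gamma|p_i-z_i|/(k+1)}.$$
Summing over labels shows that the expected number of tuples is at most $C(Nh)^k$. Since $\xi_p$ has at most three points,
$$\sup_p\mathbb EY_p^4\le C\sum_{k=1}^4(Nh)^k\to0.$$
Lemmas 1 and 5 now give $N^{-1/2}(\hat T-\mathbb E\hat T)-S_NV\psi\to0$ in $L^2$, so $V\psi$ is observable. ∎
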